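\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for a descent method in\\
locally Lipschitz multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the convergence theorem for the descent method of Gebken and Peitz for locally Lipschitz multiobjective optimization problems. The main task is to show that the search for a descent direction terminates. We replace each trial direction $v$ by $v/\|v\|^2$, after which the squared length grows by a fixed amount per iteration, as in the analysis of maximum margin classifiers by Li and Long. No auxiliary parameter, nonlinear recursion or subsequence is needed, and neither the method nor its hypotheses are changed. The proof also yields an iteration bound that is independent of the dimension and of the number of objectives. An example shows that this bound is asymptotically sharp, including its constant.
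\end{abstract}

\section{Introduction}

When several criteria have to be minimized together, a point that is best for one of them is rarely best for the others. A \emph{multiobjective optimization problem} (MOP) therefore asks for \emph{Pareto optimal} points, at which no criterion can be improved without harming another. Descent methods look for such points by taking steps that improve all criteria at once. For nonsmooth objectives, one subgradient per objective may not reveal such a step. More subgradients must then be collected, and the central question in the analysis is why finitely many suffice.

For one objective, collecting subgradients until the shortest vector in their convex hull provides descent is a classical idea of bundle methods \cite{W1975,HL1993}. It was combined with the $\varepsilon$-subdifferential of Goldstein \cite{G1977} in \cite{MY2012}, and complexity bounds for related methods were derived in \cite{ZLJSJ2020,KL2022,PSZ2026}. For several objectives, Gebken and Peitz \cite{GP2021} constructed a method of this type. They proved that it either stops at an approximately critical point or drives all objectives to $-\infty$. Their method was later carried over to Riemannian manifolds \cite{THJC2023} and Hilbert spaces \cite{SGMPV2024}, and its line search was revised in \cite{G2023,MS2024}. In \cite{GP2021,THJC2023,KL2022}, finiteness of the direction search is obtained by estimating a quadratic function along a segment, choosing a suitable point of that segment and iterating the resulting contraction. For bundle methods there is also a compactness argument (\cite{HL1993}, Ch.~IX), which is tied to finite dimension.

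In this article, we prove the results of Gebken and Peitz (\cite{GP2021}, Thms.~3.10 and 3.14, numbered as in the preprint) by passing from a direction $v$ to its inversion $u=v/\|v\|^2$. Two inner products then show that every unsuccessful iteration adds at least a fixed constant to $\|u\|^2$, while the stopping test bounds $\|u\|$ from above. The idea of this growth estimate is taken from the mistake bound of Li and Long \cite{LL2002} for online maximum margin classifiers, and the inversion is the usual duality between nearest points and maximum margins. The scalar $1/\|v\|^2$ also appears in \cite{KL2022}, where it serves to solve the recursion produced by the contraction. Our contribution is to apply the inversion to the directions of the descent method themselves. This removes both the contraction and the recursion, and it gives the sharp constant.

We proceed as follows. Section~\ref{sec:basics} fixes the notation and proves the one fact from convex analysis that we need. Section~\ref{sec:method} states the method and contains the convergence proof. In Section~\ref{sec:discussion}, which is not needed for that proof, we show that the iteration bound is sharp and compare the argument with earlier ones. Section~\ref{sec:conclusion} closes with two further questions.

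\section{Nonsmooth multiobjective optimization}\label{sec:basics}

Let $f_1,\dots,f_k:\R^n\to\R$ be locally Lipschitz continuous. We write $\|\cdot\|$ for the Euclidean norm and $B_\varepsilon(x)$ for the closed ball of radius $\varepsilon$ around $x$. The problem under study is
\begin{align}\tag{MOP}
\min_{x\in\R^n}\ (f_1(x),\dots,f_k(x))^\top .
\end{align}
A point $x$ is \emph{Pareto optimal} if no $y$ satisfies $f_i(y)\le f_i(x)$ for all $i$ with at least one strict inequality.

\begin{definition}
The \emph{Clarke subdifferential} $\partial f_i(x)$ is the convex hull of all limits of sequences $(\nabla f_i(y_m))_m$, where $y_m\to x$ and $f_i$ is differentiable at every $y_m$. Its elements are called \emph{subgradients}.
\end{definition}

Every Pareto optimal point satisfies $0\in\conv\bigl(\bigcup_i\partial f_i(x)\bigr)$ (\cite{MEK2014}, Thm.~12). We do not use this condition in the proofs, but it explains why one looks for short convex combinations of subgradients. For a finite, nonempty set $W\subseteq\R^n$, let
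\[
v(W):=\argmin_{v\in-\conv(W)}\|v\|^2 .
\]
The minimizer exists and is unique, and it satisfies the standard projection inequality.

\begin{lemma}\label{lem:projection}
If $v=v(W)$, then $\langle v,\xi\rangle\le-\|v\|^2$ for all $\xi\in\conv(W)$.
\end{lemma}
\begin{proof}
On $[0,1]$, the function $s\mapsto\|(1-s)v-s\xi\|^2$ is minimal at $s=0$. Its derivative there, $-2\|v\|^2-2\langle v,\xi\rangle$, is therefore nonnegative.
\end{proof}

\section{Convergence of the descent method}\label{sec:method}

In this section, we recall the method of \cite{GP2021} and prove its convergence. The tolerances $\varepsilon,\delta>0$ and the Armijo parameter $c\in(0,1)$ are fixed throughout.

\subsection{The epsilon-subdifferential}

The method draws its subgradients from a ball around the current point. This leads to the following notions \cite{G1977,GP2021}.

\begin{definition}
For $x\in\R^n$ let
\[
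\partial_\varepsilon f_i(x):=\conv\Bigl(\bigcup_{y\in B_\varepsilon(x)}\partial f_i(y)\Bigr),
\qquad
F_\varepsilon(x):=\conv\Bigl(\bigcup_{i=1}^k\partial_\varepsilon f_i(x)\Bigr).
\]
The point $x$ is \emph{$(\varepsilon,\delta)$-critical} if $F_\varepsilon(x)$ contains an element of norm at most $\delta$.
\end{definition}

Besides convexity, we need only one property of $F_\varepsilon(x)$.

\begin{lemma}\label{lem:bounded}
For every $x\in\R^n$ there is some $L>0$ with $\|\xi\|\le L$ for all $\xi\in F_\varepsilon(x)$.
\end{lemma}
\begin{proof}
Cover $B_\varepsilon(x)$ by finitely many open balls on each of which all $f_i$ are Lipschitz, and let $L>0$ be an upper bound for the Lipschitz constants. Gradients at points of these balls have norm at most $L$. This bound passes to limits and convex combinations.
\end{proof}

\subsection{Computation of descent directions}

A direction $v\ne0$ is \emph{acceptable} at $x$ if
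\begin{align}\label{eq:accept}
f_i\Bigl(x+\frac{\varepsilon}{\|v\|}v\Bigr)\le f_i(x)-c\varepsilon\|v\|
\end{align}
holds for all $i\in\{1,\dots,k\}$. If \eqref{eq:accept} fails for some $i$, the method looks for
\begin{align}\label{eq:new}
t\in\Bigl(0,\frac{\varepsilon}{\|v\|}\Bigr]
\quad\text{and}\quad \xi'\in\partial f_i(x+tv)
\quad\text{with}\quad \langle v,\xi'\rangle>-c\|v\|^2 .
\end{align}
This is done by the bisection in Algorithm~\ref{alg:bisection}, in which $h_i(t):=f_i(x+tv)-f_i(x)+ct\|v\|^2$.

\begin{algorithm}[ht]
\caption{Search for a subgradient \cite{GP2021}}\label{alg:bisection}
\begin{algorithmic}[1]
\REQUIRE $x$, $v\ne0$ and an index $i$ for which \eqref{eq:accept} fails.
\STATE $[a,b]\gets[0,\varepsilon/\|v\|]$.
\STATE $t\gets(a+b)/2$; evaluate some $\xi'\in\partial f_i(x+tv)$.
\STATE Return $\xi'$ if \eqref{eq:new} holds.
\STATE $a\gets t$ if $h_i(b)>h_i(t)$, and $b\gets t$ otherwise; repeat from step 2.
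\end{algorithmic}
\end{algorithm}

The convergence results of \cite{GP2021} are stated under the following standing assumption, made there after Remark~3.9. We adopt it and add no other.
\begin{align}\tag{A}\label{eq:A}
\text{Every call of Algorithm~\ref{alg:bisection} returns after finitely many steps.}
\end{align}

\begin{remark}
Assumption \eqref{eq:A} cannot be omitted, since Algorithm~\ref{alg:bisection} may run forever even for $n=k=1$ (\cite{G2023}, Ex.~1). However, our proofs use nothing about the bisection except that its output satisfies \eqref{eq:new}, so it may be replaced by any procedure with this property. The modified bisection of \cite{G2023} is such a procedure, and it always terminates for weakly lower semismooth objectives (\cite{G2023}, Thm.~1).
\end{remark}

Algorithm~\ref{alg:direction} keeps adding subgradients of the form \eqref{eq:new} until the direction is short or acceptable.

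\begin{algorithm}[ht]
\caption{Search for a direction \cite{GP2021}}\label{alg:direction}
\begin{algorithmic}[1]
\REQUIRE $x\in\R^n$.
\STATE Form $W_1$ by taking one element from each $\partial_\varepsilon f_i(x)$; $l\gets1$.
\STATE $v_l\gets v(W_l)$.
\STATE Return $v_l$ if $\|v_l\|\le\delta$.
\STATE Return $v_l$ if it is acceptable.
\STATE For every $i$ for which $v_l$ violates \eqref{eq:accept}, call Algorithm~\ref{alg:bisection} with $v=v_l$.
\STATE Form $W_{l+1}$ by adding the returned subgradients to $W_l$; $l\gets l+1$; repeat from step 2.
\end{algorithmic}
\end{algorithm}

The following picture guides the proof. The inverted direction $u_l=v_l/\|v_l\|^2$ is the point closest to the origin in the polyhedron $\{u:\langle u,\xi\rangle\le-1\ \forall\xi\in W_l\}$. A new subgradient contributes a constraint that $u_l$ violates by more than $1-c$. Hence the closest point must move by a fixed distance, and this move has no component towards the origin.

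\begin{theorem}\label{thm:inner}
Let $x\in\R^n$, let $L$ be as in Lemma~\ref{lem:bounded} and set
\[
M:=\frac{L^2}{(1-c)^2\delta^2}.
\]
Under \eqref{eq:A}, Algorithm~\ref{alg:direction} stops after at most $\lceil M\rceil$ iterations. Its output lies in $-F_\varepsilon(x)$, and it has norm at most $\delta$ or is acceptable.
\end{theorem}
\begin{proof}
By construction, $\conv(W_l)\subseteq F_\varepsilon(x)$ for all $l$. The claims about the output follow from this and from steps 3 and 4, so it remains to count the iterations.

For $v_l\ne0$ let $u_l:=v_l/\|v_l\|^2$. Consider consecutive nonzero directions $v_l$, $v_{l+1}$ and a subgradient $\xi'$ added between them. The definition of $u_l$ and \eqref{eq:new} give
\[
\langle u_l,-v_l\rangle=-1\qquad\text{and}\qquad\langle u_l,\xi'\rangle>-c .
\]
Both $-v_l$ and $\xi'$ lie in $\conv(W_{l+1})$, so their inner products with $u_{l+1}$ are at most $-1$ by Lemma~\ref{lem:projection}. Thus $d:=u_{l+1}-u_l$ satisfies
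\[
\langle d,v_l\rangle\ge0\qquad\text{and}\qquad\langle d,\xi'\rangle<-(1-c).
\]
The first inequality means $\langle d,u_l\rangle\ge0$. The second yields $\|d\|>(1-c)/L$ by the Cauchy--Schwarz inequality. Consequently,
\begin{align}\label{eq:growth}
\|u_{l+1}\|^2=\|u_l\|^2+2\langle d,u_l\rangle+\|d\|^2>\|u_l\|^2+\frac{(1-c)^2}{L^2}.
\end{align}
Now let $l$ be any iteration with $\|v_l\|>\delta$. Summing \eqref{eq:growth} and using $\|u_1\|\ge1/L$, we get $\delta^{-2}>\|u_l\|^2>l(1-c)^2/L^2$, that is, $l<M$. If iteration $\lceil M\rceil$ is reached, the algorithm therefore stops there in step 3.
\end{proof}

\begin{remark}\label{rem:general}
The estimate \eqref{eq:growth} uses only that $\conv(W_{l+1})$ contains $-v_l$ and one new subgradient. The theorem therefore remains true for the update $W_{l+1}=\{-v_l,\xi'\}$. The proof is also valid in any real Hilbert space, provided that the subgradients which occur have norm at most $L$.
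\end{remark}

\subsection{The descent sequence}

The complete method is Algorithm~\ref{alg:descent}. Its step length is based on the Armijo condition
\begin{align}\label{eq:armijo}
f_i(x_j+t\tilde v_j)\le f_i(x_j)-ct\|\tilde v_j\|^2\qquad\forall i\in\{1,\dots,k\}.
\end{align}

\begin{algorithm}[ht]
\caption{Descent method \cite{GP2021}}\label{alg:descent}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\R^n$ and $t_0>0$.
\STATE $j\gets1$.
\STATE Let $\tilde v_j$ be the output of Algorithm~\ref{alg:direction} at $x_j$.
\STATE Return $x_j$ if $\|\tilde v_j\|\le\delta$.
\STATE Let $\tau$ be the largest of $t_0,t_0/2,t_0/4,\dots$ that satisfies \eqref{eq:armijo}, with $\tau=0$ if there is none; $\bar t\gets\max\{\tau,\varepsilon/\|\tilde v_j\|\}$.
\STATE $x_{j+1}\gets x_j+\bar t\,\tilde v_j$; $j\gets j+1$; repeat from step 2.
\end{algorithmic}
\end{algorithm}

Trial values below $\varepsilon/\|\tilde v_j\|$ have no influence on $\bar t$, so step 4 requires only finitely many tests. The convergence theorem now follows from the usual sufficient decrease argument.

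\begin{theorem}\label{thm:outer}
Under \eqref{eq:A}, the sequence $(x_j)_j$ of Algorithm~\ref{alg:descent} is well defined, and each step lowers every objective by more than $c\varepsilon\delta$. Either the sequence is infinite and $f_i(x_j)\to-\infty$ for all $i\in\{1,\dots,k\}$, or it is finite and ends in an $(\varepsilon,\delta)$-critical point.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:inner}, step 2 returns some $\tilde v_j\in-F_\varepsilon(x_j)$. If $\|\tilde v_j\|\le\delta$, then the algorithm stops and $x_j$ is $(\varepsilon,\delta)$-critical. Otherwise $\tilde v_j$ is acceptable, which is \eqref{eq:armijo} for $t=\varepsilon/\|\tilde v_j\|$. So both candidates for $\bar t$ satisfy \eqref{eq:armijo}, and for all $i$ we have
\[
f_i(x_j)-f_i(x_{j+1})\ge c\,\bar t\,\|\tilde v_j\|^2\ge c\varepsilon\|\tilde v_j\|>c\varepsilon\delta .
\]
If this happens for every $j$, then all objectives tend to $-\infty$.
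\end{proof}

\section{Sharpness and comparison}\label{sec:discussion}

In this section, we first show that the short proof loses nothing asymptotically. We then compare it with the existing arguments.

\subsection{Worst-case behavior}

In the next example, each new subgradient introduces a new coordinate, which makes \eqref{eq:growth} almost an equality.

\begin{example}\label{ex:sharp}
Let $k=1$, $x=0$, $\varepsilon=2$ and $0<\gamma<c$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Starting from $\xi_1:=e_1$, define $v_l:=v(\{\xi_1,\dots,\xi_l\})$ for $l\le n$ and
\[
\xi_{l+1}:=-\gamma v_l+\beta_le_{l+1},\qquad\beta_l:=\sqrt{1-\gamma^2\|v_l\|^2},
\]
for $l<n$. By induction, $\xi_l$ is a unit vector whose last nonzero coordinate is the $l$-th. In particular, $0<\|v_l\|\le1$ and
\begin{align}\label{eq:example}
\langle v_l,\xi_{l+1}\rangle=-\gamma\|v_l\|^2>-c\|v_l\|^2 .
\end{align}
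Lemma~\ref{lem:projection} now gives $v_{l+1}\ne v_l$, so $\|v_{l+1}\|<\|v_l\|$ by uniqueness of the minimizer. Hence $\xi_{l+1}$ has positive weight in $-v_{l+1}$, and the last nonzero coordinate of each $v_l$ is again the $l$-th. The points $p_1:=0$ and $p_{l+1}:=v_l/\|v_l\|$, $l<n$, are therefore distinct.

Choose $r\in(0,2c\|v_n\|)$ smaller than half the distance between any two of these points, and set
\[
f_1(y):=\min_{1\le l\le n}\|y-p_l+r\xi_l\| .
\]
This function is nonnegative and $1$-Lipschitz, so we may take $L=1$. Near $p_l$ only the $l$-th term is active, which gives $f_1(p_l)=r$ and $\partial f_1(p_l)=\{\xi_l\}$.

Run Algorithm~\ref{alg:direction} with $\delta:=\|v_n\|$ and $W_1=\{\xi_1\}$. For $l<n$ we have $\|v_l\|>\delta$, and $v_l$ is not acceptable because $f_1(0)-2c\|v_l\|<0$. The first trial point of Algorithm~\ref{alg:bisection} is $p_{l+1}$, where it returns $\xi_{l+1}$ by \eqref{eq:example}. Thus \eqref{eq:A} holds for this run, which has exactly $n$ iterations.

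To compare $n$ with $M$, let $w:=v_l/\|v_l\|^2-(1-\gamma)\beta_l^{-1}e_{l+1}$. Then $\langle w,\xi_m\rangle\le-1$ for $m\le l$ by Lemma~\ref{lem:projection}, and $\langle w,\xi_{l+1}\rangle=-1$. It follows that $\langle w,v_{l+1}\rangle\ge1$, and so
\[
\|v_{l+1}\|^{-2}\le\|w\|^2=\|v_l\|^{-2}+\frac{(1-\gamma)^2}{\beta_l^2}.
\]
The numbers $\|v_l\|$ do not depend on the dimension $n\ge l$. They tend to zero by \eqref{eq:growth}, so $\beta_l\to1$. Summing the last inequality yields $\limsup_{n\to\infty}\|v_n\|^{-2}/n\le(1-\gamma)^2$, that is,
\[
\liminf_{n\to\infty}\frac nM\ge\Bigl(\frac{1-c}{1-\gamma}\Bigr)^2 .
\]
Since $\gamma$ may be arbitrarily close to $c$, the bound in Theorem~\ref{thm:inner} cannot be replaced by $\lceil\theta M\rceil$ with a dimension-independent $\theta<1$, for any $c\in(0,1)$.
\end{example}

\subsection{Comparison to earlier proofs}

The arguments differ mainly in their treatment of the direction search.

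\begin{itemize}
\item \textbf{Contraction.} The proof in \cite{GP2021} bounds $\|v_{l+1}\|^2$ by a quadratic polynomial in an interpolation weight. It then chooses the weight in terms of $c$, $L$ and $\|v_l\|$, checks that this choice is admissible, makes the resulting contraction factor uniform by means of $\delta$, and iterates. The factor is $1-1/(4M)$, as in \cite{THJC2023}. (The preprint of \cite{GP2021} has $1+c$ in place of $1-c$ because of a sign error.) This gives about $8M\ln(L/\delta)$ iterations. None of these steps occurs in the proof of Theorem~\ref{thm:inner}. It relies on Lemma~\ref{lem:projection} instead, which is already among the preliminaries of \cite{GP2021}.

\item \textbf{Contraction and recursion.} For a single-objective variant corresponding to $c=1/2$, Kong and Lewis (\cite{KL2022}, Lem.~4.2 and Thm.~4.3, following \cite{ZLJSJ2020}) also choose an interpolation weight. They then solve a recursion $\rho_{l+1}\le\rho_l(1-\rho_l)$ and obtain the bound $4M$. The randomized method of \cite{PSZ2026} is analyzed with a prescribed sequence of weights and a weighted sum. In contrast, \eqref{eq:growth} has a constant increment from the start.

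\item \textbf{Compactness.} The argument for bundle methods in \cite{HL1993}, Ch.~IX, can be adapted to Algorithm~\ref{alg:direction}. Subgradients added in different iterations are more than $(1-c)\delta$ apart, so an infinite run would contradict the Bolzano--Weierstrass theorem. For bare termination in $\R^n$, this adaptation is about as short as our proof. However, it compares all pairs of iterations and needs compactness, and the corresponding packing bound is exponential in $n$. It therefore does not recover the dimension-free estimate contained in the proof of \cite{GP2021}, and it covers neither case of Remark~\ref{rem:general}. Our argument compares two consecutive iterations and takes no limit.
\end{itemize}

Finally, the proof of Theorem~\ref{thm:outer} reads the decrease directly from the acceptance test. The preprint of \cite{GP2021} appeals at this point to its Lemma~3.5, which concerns the exact minimizer over $-F_\varepsilon(x)$. We need neither that lemma, nor the nonsmooth mean value theorem behind it, nor the closedness of $F_\varepsilon(x)$.

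\section{Conclusion and outlook}\label{sec:conclusion}

We have proved the convergence theorem of Gebken and Peitz under its original hypotheses. After inversion of the directions, termination of the direction search reduces to the single inequality \eqref{eq:growth}, which also gives an asymptotically sharp iteration bound.

Two questions are not settled by this argument. First, the dimension in Example~\ref{ex:sharp} grows with $L/\delta$, so a better bound for Algorithm~\ref{alg:direction} may hold in fixed dimension. Second, we have not counted the evaluations inside the bisection. Bounding them requires more structure than Lipschitz continuity, and it would be natural to combine Theorem~\ref{thm:inner} with line search estimates such as those of \cite{KL2022}.

\begin{thebibliography}{99}

\bibitem{G2023}
B.~Gebken.
A note on the convergence of deterministic gradient sampling in nonsmooth optimization.
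arXiv:2312.12032, 2023.

\bibitem{GP2021}
B.~Gebken and S.~Peitz.
An efficient descent method for locally Lipschitz multiobjective optimization problems.
\emph{Journal of Optimization Theory and Applications}, 188:696--723, 2021.
Preprint: arXiv:2004.11578, April 2020.

\bibitem{G1977}
A.~A. Goldstein.
Optimization of Lipschitz continuous functions.
\emph{Mathematical Programming}, 13:14--22, 1977.

\bibitem{HL1993}
J.-B. Hiriart-Urruty and C.~Lemar\'echal.
\emph{Convex Analysis and Minimization Algorithms II}.
Springer, 1993.

\bibitem{KL2022}
S.~Kong and A.~S. Lewis.
The cost of nonconvexity in deterministic nonsmooth optimization.
arXiv:2210.00652, version of October 2022.

\bibitem{LL2002}
Y.~Li and P.~M. Long.
The relaxed online maximum margin algorithm.
\emph{Machine Learning}, 46:361--387, 2002.

\bibitem{MY2012}
N.~Mahdavi-Amiri and R.~Yousefpour.
An effective nonsmooth optimization algorithm for locally Lipschitz functions.
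\emph{Journal of Optimization Theory and Applications}, 155:180--195, 2012.

\bibitem{MEK2014}
M.~M. M\"akel\"a, V.-P. Eronen, and N.~Karmitsa.
On nonsmooth multiobjective optimality conditions with generalized convexities.
In \emph{Optimization in Science and Engineering}, pages 333--357. Springer, 2014.

\bibitem{MS2024}
M.~Maleknia and M.~Soleimani-damaneh.
An effective subgradient algorithm via Mifflin's line search for nonsmooth nonconvex multiobjective optimization.
arXiv:2406.14905, 2024.

\bibitem{PSZ2026}
S.~Padmanabhan, Z.~Song, and Z.~Zhang.
A parameter-free anytime algorithm for Goldstein stationarity.
arXiv:2612.10233, 2026.

\bibitem{SGMPV2024}
K.~Sonntag, B.~Gebken, G.~M\"uller, S.~Peitz, and S.~Volkwein.
A descent method for nonsmooth multiobjective optimization in Hilbert spaces.
\emph{Journal of Optimization Theory and Applications}, 203:455--487, 2024.

\bibitem{THJC2023}
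C.~Tang, H.~He, J.~Jian, and M.~Chao.
A descent method for nonsmooth multiobjective optimization problems on Riemannian manifolds.
arXiv:2304.11990, 2023.

\bibitem{W1975}
P.~Wolfe.
A method of conjugate subgradients for minimizing nondifferentiable functions.
\emph{Mathematical Programming Study}, 3:145--173, 1975.

\bibitem{ZLJSJ2020}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions.
In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.

\end{thebibliography}

\end{document}
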